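# Minimal Bounding Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rectangular Bounding Process (RBP) was proposed as a parsimonious way of modelling a space with random blocks. At unit budget, the expected number of its boxes that contain two given points is the Laplace kernel, and it places $(1+\lambda L)^D$ boxes on $[0,L]^D$ on average. We ask how few blocks can produce this kernel. Boxes can never do better than the RBP. For blocks of arbitrary shape, we show that the minimum lies between $M=(1+\lambda L/2)^D$ and $3M$, and that it is $(1+o(1))M$ whenever $M\to\infty$, whether through the dimension or through the side length. All our upper bounds come from partitions that reproduce the kernel exactly, so they also improve on the Mondrian process and on random binning by a factor exponential in $D$. One of them is a self-consistent partition of $\mathbb R^D$ whose cells all have the same volume.

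## 1 Introduction

Many Bayesian nonparametric models describe a function by drawing random blocks in its domain and attaching one parameter to each block. The Mondrian process [2] obtains its blocks by cutting. Fan, Li and Sisson [1] introduced the Rectangular Bounding Process (RBP), which draws independent overlapping boxes, with the aim of reaching a similar modelling capability with fewer blocks.

Block counts can only be compared when something is held fixed. We fix the prior dependence between every two locations. For the RBP with budget $\tau$ and length parameter $\lambda$, this dependence is determined by the expected number of boxes containing both $x$ and $y$, which is $\tau e^{-\lambda\|x-y\|_1}$. On a domain with side lengths $L_1,\dots,L_D$, the RBP spends $\tau\prod_d(1+\lambda L_d)$ boxes to obtain it. *How many blocks are necessary?*

The answer, stated for $\tau=1$, is governed by
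$$M(X)=\prod_{d=1}^D\Big(1+\frac{\lambda L_d}{2}\Big),$$
the magnitude of the domain $X$ in the metric $\lambda\|\cdot\|_1$ [10].

1. Models made of boxes need $\prod_d(1+\lambda L_d)$ blocks, whether they bound or cut. Arbitrary models need at least $M(X)$.
2. There is a self-consistent partition with the same kernel whose cells all have volume $(2/\lambda)^D$. It is asymptotically optimal on large domains, where it has $2^D$ times fewer blocks than the RBP.
3. On every box in every dimension there is a partition with the same kernel and at most $3M(X)$ cells on average. For a fixed side length, the factor $3$ improves to $1+o(1)$ as $D\to\infty$.

The two lower bounds use standard arguments. The constructions in 2 and 3 are the contribution of this paper.

## 2 Related Work

### 2.1 Stochastic Partitions and the Laplace Kernel

Random binning [4] and the Mondrian process [3] both put two points in the same cell with probability $e^{-\lambda\|x-y\|_1}$. Mourtada, Gaïffas and Scornet [5, Proposition 2] showed that a Mondrian partition of the unit cube has $(1+\lambda)^D$ cells on average. Later work obtains other kernels from oblique cuts [6] or from new hashing schemes [7]. We know of no earlier partition with exactly the Laplace kernel that improves on the Mondrian count.

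A familiar way to reduce the number of cells is to hash them into $m$ buckets [8]. This changes a kernel $k$ into $k+(1-k)/m$. Random signs remove the bias [9], but the result is no longer a partition and has extra variance. Section 3.4 borrows the hashing step, applies it locally, and cancels its bias by a new splitting step.

### 2.2 Magnitude

Magnitude is Leinster's notion of the effective number of points in a metric space [10]. Its value for an $\ell_1$ box, and the weight measure used below, are known [10, 11]. Our lower bound $M(X)$ is a second-moment argument of the kind used by Gallot [12] and by Solow and Polasky [13]. Our upper bounds show that, for cubes, this effective number is asymptotically an actual number of cells.

### 2.3 Realization Problems

The question of which two-point functions arise from random sets has been studied for covariograms [16] and for tail correlation functions [14]. In the latter setting the expected number of blocks is an extremal coefficient, and quite different processes are known to share a two-point function [15]. Here the sets must also be as few as possible and must tile the space. Our tiling uses two elementary couplings of uniform variables with a prescribed difference. Mao, Wang and Wang [17] study such couplings systematically.

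## 3 The Minimal Number of Blocks

Let $X=\prod_{d=1}^D[0,L_d]$ with all $L_d>0$, and let $k(x,y)=e^{-\lambda\|x-y\|_1}$. A *block model* is a random finite list $S_1,\dots,S_N$ of non-empty Borel subsets of $X$, with jointly measurable indicators. Its *intensity* is $\mathbb E\sum_i\delta_{S_i}$. We call the model, or its intensity, *Laplace* if
$$\mathbb E\sum_{i=1}^N\mathbf 1\{x,y\in S_i\}=k(x,y)\qquad\text{for all }x,y\in X.\tag{1}$$
It is a *Laplace partition* if its blocks also partition $X$. Let $N_{\rm block}(X)$ and $N_{\rm part}(X)$ be the infima of $\mathbb EN$ over Laplace models and over Laplace partitions.

The RBP of [1] is a Poisson process of boxes with intensity $\tau\mu$, where $\mu=\bigotimes_d\mu_d$ and $\mu_d$ is the following measure on intervals with endpoints $s<v$:
$$\mu_d(ds,dv)=e^{-\lambda(v-s)}\,\big(\delta_0(ds)+\lambda\,ds\big)\big(\delta_{L_d}(dv)+\lambda\,dv\big).$$
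For $x\le y$, the set $\{s\le x,\ v\ge y\}$ has measure $e^{\lambda x}e^{-\lambda y}$. So the RBP with $\tau=1$ is a Laplace model.

### 3.1 Rectangular Blocks

**Proposition 1.** *A Laplace model whose blocks are axis-aligned boxes has $\mathbb EN\ge\prod_d(1+\lambda L_d)$, with equality if the boxes have non-empty interiors. The inequality also holds for any Laplace model in which $\mathbb E\sum_i\mathbf 1\{x,y,z\in S_i\}=\mu\{B:x,y,z\in B\}$ for all $x,y,z$.*

Thus, under the prior, the RBP at unit budget has exactly as many blocks on average as one Mondrian tree or one random binning grid. Any saving must change the shape of the blocks.

### 3.2 A Lower Bound

Let $w=\bigotimes_d\frac12(\delta_0+\delta_{L_d}+\lambda\,dx)$ be the weight measure of $X$. Its total mass is $M(X)$.

**Proposition 2.** *Every Laplace model satisfies*
$$\mathbb EN=M(X)+\mathbb E\sum_{i=1}^N\big(1-w(S_i)\big)^2 .$$

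All excess blocks are therefore due to unequal sizes. Away from the boundary, $w(S)=1$ means that $S$ has volume $(2/\lambda)^D$. The RBP is far from this, since its volumes are products of $D$ independent exponential variables.

### 3.3 An Equal-Volume Partition

**Theorem 1.** *There is a translation-invariant random partition of $\mathbb R^D$ with the following properties.*

1. *Any two points $x,y$ share a cell with probability $k(x,y)$.*
2. *Every cell is a product of $D$ sets, each a union of two intervals of total length $2/\lambda$.*
3. *The expected number of cells meeting $X$ is at most $\prod_d(1.52+\lambda L_d/2)$, and is strictly less than $\prod_d(1+\lambda L_d)$.*

Its restrictions to finite domains are self-consistent in the sense of [1], because they come from a single partition of $\mathbb R^D$.

The starting point is an identity. Cut an interval of length $2/\lambda$ at a uniform point, and pull the two pieces apart by an exponential distance of rate $\lambda$. Stationary translates of such sets produce exactly the Laplace kernel. The harder step is to fill every gap with pieces of other cells. Appendix C does this after changing the law of the shapes in a way that preserves the kernel.

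### 3.4 A Dimension-Free Construction

When $\lambda L_d$ stays bounded and $D$ grows, the bound in Theorem 1 is exponentially larger than $M(X)$. A different construction closes this gap. For a box $B\subset X$ put $m(B)=\lceil w(B)\rceil+1$. The generative process is as follows.

1. On each axis, sample a Poisson process of cuts with rate $\lambda$. All the cuts together define the *fine* grid. Keep every second cut on each axis, with a fair random choice of parity, to define the *coarse* grid.
2. Select each fine cell $C$, lying in the coarse cell $B$, independently with probability
$$\frac{w(C)/m(C)}{1-1/m(B)}.$$
Split each selected cell along the $D$ axis-aligned hyperplanes through a point drawn from $w$ conditioned on $C$. Hyperplanes on the boundary of $X$ are ignored.
3. In each coarse cell $B$, give the resulting pieces independent uniform colours from $\{1,\dots,m(B)\}$. Merge the pieces of $B$ that have the same colour.

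Step 3 raises the probability that two points share a cell, and Step 2 lowers it by exactly the same amount. The cancellation uses the fact that the coarse cells have intensity $w(B)\mu(dB)$, so they are the size-biased boxes of the RBP.

**Theorem 2.** *For all $D$, $X$ and $\lambda$, this process is a Laplace partition with $\mathbb EN\le3M(X)$. Moreover, if $\Theta=\sum_d\frac{\lambda L_d}{2+\lambda L_d}\ge20$, there is a Laplace partition with*
$$\mathbb EN\le\Big(1+\frac{C_0\log^2\Theta}{\Theta}\Big)M(X),$$
*where $C_0$ is an absolute constant.*

### 3.5 The Minimum

Together, the two constructions answer the question of the introduction.

**Theorem 3.** *For every box $X$,*
$$M(X)\le N_{\rm block}(X)\le N_{\rm part}(X)\le3M(X).$$
*For $X=[0,L]^D$, both $N_{\rm block}(X)$ and $N_{\rm part}(X)$ equal*
$$(1+o(1))\,(1+\lambda L/2)^D$$
*along every sequence of parameters $(D,L,\lambda)$ for which $(1+\lambda L/2)^D\to\infty$.*

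In particular, allowing blocks to overlap gives no asymptotic saving on cubes. The growth condition cannot be dropped. Counting the blocks that contain $x$ or $y$ gives $\mathbb EN\ge2-k(x,y)$, so for $D=1$ and $\lambda L=1$ we have $N_{\rm block}\ge2-e^{-1}>3/2=M(X)$.

## 4 Application to Regression Trees and Relational Modeling

Both applications in [1] use a random function $f=\sum_i\omega_i\mathbf 1_{S_i}$ with i.i.d. weights. It is the mean response in regression and the logit of a link in relational modeling.

**Proposition 3.** *Fix $\tau>0$ and a weight distribution with $0<\mathbb E\omega^2<\infty$. Let the blocks form a Poisson process with finite intensity $\tau\nu$, independent of the weights. Then $(f(x),f(y))$ has the same law as under the RBP for all $x,y$ if and only if $\nu$ is Laplace.*

*Proof.* The covariance of $f(x)$ and $f(y)$ is $\tau\,\mathbb E\omega^2\,\nu\{S:x,y\in S\}$, which gives necessity. If $\nu$ is Laplace, the numbers of blocks containing both points, only $x$, and only $y$ are independent Poisson variables with means $\tau k$, $\tau(1-k)$ and $\tau(1-k)$. This determines the law of the pair. ∎

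Hence $\tau N_{\rm block}(X)$ is the infimal expected number of weights in such a prior with all the bivariate marginals of the RBP. Table 1 evaluates the bounds at the regression setting $\lambda=2$, $L=1$ of [1]. For relational models, where $D=2$, the optimal saving tends to a factor of $4$ as $\lambda\to\infty$.

**Table 1.** Expected number of blocks per unit budget for $\lambda L=2$, computed from the formulas above.

| $D$ | RBP or Mondrian | Theorem 1 | Theorem 2 | Lower bound |
|---|---|---|---|---|
| 4 | 81 | ≤ 41 | ≤ 48 | 16 |
| 9 | 19,683 | ≤ 4,099 | ≤ 1,536 | 512 |
| 16 | 43,046,721 | ≤ 2,645,000 | ≤ 196,608 | 65,536 |

These counts concern weights under the prior. They do not measure the cost of describing the blocks, which is $3D$ numbers per block in Theorem 1 but can be large in Theorem 2. By Proposition 1, any saving changes three-point coverage, so posteriors may differ from those of the RBP. We make no claim about predictive accuracy.

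## 5 Conclusion

For its kernel, the RBP is optimal among models made of boxes, but on cubes of a fixed side length it is exponentially far from optimal among all block models. The true minimum is within a factor of three of the magnitude on every box, and is asymptotic to the magnitude on cubes. We do not know whether a single self-consistent process can be within a dimension-free factor of the minimum on all boxes at once.

## Appendix

Throughout, we rescale space so that $\lambda=1$. Intervals in partitions are half-open, except that the last interval in $[0,L_d]$ is closed.

### A Proof for Proposition 1 (Rectangular Blocks)

Let $G_n=\prod_d\{0,L_d/n,\dots,L_d\}$. A *face* $F$ is a product whose factors are single grid points or pairs of adjacent grid points. Let $\dim F$ be the number of pairs, and let $F^-,F^+$ be the least and greatest corners of $F$.

A non-empty discrete interval has one more point than it has adjacent pairs. So if $S\cap G_n$ is a product of discrete intervals, then
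$$\mathbf 1\{S\cap G_n\ne\emptyset\}=\sum_F(-1)^{\dim F}\,\mathbf 1\{F^-,F^+\in S\}.$$
By (1), the expected number of blocks meeting $G_n$ is $\prod_d(n+1-ne^{-L_d/n})$, which tends to $\prod_d(1+L_d)$. This proves the inequality. A box with non-empty interior meets $G_{2^j}$ for all large $j$, so monotone convergence gives the equality.

Now assume the three-point condition. If $z$ lies in the box spanned by $x$ and $y$, then $\mu\{B:x,y,z\in B\}=k(x,y)$. Hence almost surely no block contains $x$ and $y$ but not $z$. The trace of each block on $G_n$ therefore contains the discrete box spanned by any two of its points. Such a set is a product of discrete intervals, and the same count applies. ∎

### B Proof for Proposition 2 (Lower Bound)

For $x\in[0,L]$,
$$\tfrac12\Big(e^{-x}+e^{-(L-x)}+\int_0^Le^{-|x-y|}\,dy\Big)=1 .$$
Thus $\int k(x,y)\,w(dy)=1$ on $X$. By (1) and Fubini's theorem,
$$\mathbb E\sum_iw(S_i)=M(X),\qquad \mathbb E\sum_iw(S_i)^2=\iint k\,dw\,dw=M(X).\tag{2}$$
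Expanding the square finishes the proof. ∎

### C Proof for Theorem 1 (Equal Volumes)

It suffices to treat $D=1$ and then take the product of independent copies.

#### C.1 Types and their kernels

A cell has *type* $(a,g)$ if it consists of two intervals of lengths $a$ and $2-a$, in either order, separated by a gap of length $g$. We identify $(a,g)$ with $(2-a,g)$. For an integrable function $v\ge0$ on $(0,\infty)$, extended by zero, let $[v]$ be the measure $\frac12\,da\,v(g)\,dg$ on types, where $0<a<2$.

Call a finite measure $\nu$ on types, of mass $|\nu|>0$, *tileable* if some stationary random partition of $\mathbb R$ into such cells has type intensity $\nu/(2|\nu|)$ per unit length. A finite sum of tileable measures is tileable: choose one of the partitions with probability proportional to its mass.

For a cell $S$ of type $(a,g)$ and $t\ge0$, adding the overlaps of the pieces gives
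$$|S\cap(S-t)|=\int(z-t)_+\,\sigma_{a,g}(dz),$$
$$\sigma_{a,g}=\delta_a+\delta_{2-a}+\delta_g+\delta_{g+2}-\delta_{g+a}-\delta_{g+2-a}.$$
Put $\sigma_\nu=\int\sigma_{a,g}\,d\nu$. If $\nu$ is a tileable probability measure, Campbell's formula shows that $x$ and $x+t$ share a cell with probability $\frac12\int(z-t)_+\,\sigma_\nu(dz)$. We therefore need a tileable probability measure with $\sigma_\nu(dt)=2e^{-t}dt$.

The density of $\sigma_{[v]}$ at $t>0$ is
$$\mathbf 1\{t<2\}\int_0^\infty v+v(t)+v(t-2)-\int_{t-2}^tv.\tag{3}$$
For $v(g)=e^{-g}$ this equals $2e^{-t}$, both for $t<2$ and for $t>2$. So $[e^{-g}]$ has the right kernel. The next lemma lets us replace a part of it by a measure that is symmetric in $a$ and $g$.

**Lemma 1.** *For $a,g>0$ with $y=2-a-g>0$, let $\rho(a,g)=ag+y+y^2/2$, and let $\rho=0$ elsewhere. Then $\sigma_\rho=\sigma_{[(2-g)_+^2]}$. Both $\rho$ and $[(2-g)_+^2]$ have mass $8/3$, and the integrals of $g$ against them are $22/15$ and $4/3$ respectively.*

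*Proof.* Let $0<t<2$ and $s=2-t$. Under $\rho$, direct integration gives the following densities.

- Each of $a$ and $g$ has density $R(t)=ts^2/2+s^2/2+s^3/6=3s^2/2-s^3/3$ at $t$.
- The sum $g+a$ has density $t^3/6+t(s+s^2/2)$ at $t$, and does not exceed $2$.
- The difference $g-a$ has density $\int_0^{s/2}\big[a(a+t)+(s-2a)+(s-2a)^2/2\big]da=s^2/2$ at $\pm t$.

So the density of $\sigma_\rho$ at $t$ is
$$2R(t)+R(2-t)-\frac{t^3}6-t\Big(s+\frac{s^2}2\Big)-\frac{t^2}2=s^2+\frac{s^3}3,$$
and its density at $2+t$ is $R(t)-s^2/2=s^2-s^3/3$. These are the values of (3) for $v=(2-g)_+^2$, and both densities vanish beyond $4$. The masses and first moments follow by integrating $R$ and $(2-g)^2$. ∎

#### C.2 Two layouts

We use the Palm inversion formula [18, Chapter 1] in the following form. Lay a stationary two-sided sequence of marked segments, called *units*, end to end. Suppose their lengths are positive with finite mean. Bias the law by the length of unit $0$, and place the origin uniformly in that unit. The result is translation-invariant, and its mean counts per unit length are the original mean counts per unit divided by the mean length of a unit. Consequently, when the units carry a tiling by cells of volume $2$, the mean type measure of the cells starting in one unit is tileable.

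A *private junction* of a cell is a boundary point between consecutive intervals that separates the two pieces of that cell and of no other cell.

**Pairs.** Divide an interval of length $4$ into consecutive pieces of lengths
$$2-a,\quad g,\quad a,\quad 2-g .$$
The first and third pieces form a cell of type $(a,g)$. The second and fourth form a cell of type $(g,a)$. The first and third internal boundary points are their private junctions. Using i.i.d. pairs as units shows that every symmetric density on $(0,2)^2$ is tileable.

This applies to $\rho$. It also applies to $[v]$ when $v\ge0$ is supported in $(0,2)$ and $v(g)+v(2-g)$ is a constant $c>0$ there. Indeed, the symmetric density $v(a)v(g)/c$ equals $[v]$ after identifying $a$ with $2-a$.

**Chains.** Suppose $v$ is proportional to the density of $2-a+a'$, where $a$ and $a'$ are possibly dependent uniform variables on $(0,2)$. Take two independent stationary Markov chains whose consecutive terms have the law of $(a,a')$. Use them as the even and odd terms of a sequence $(a_i)_{i\in\mathbb Z}$, which is then stationary.

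Let unit $i$ consist of a piece $P_i$ of length $a_i$ followed by a piece $P'_{i-1}$ of length $2-a_{i-1}$. The cell $P_i\cup P_i'$ has gap $2-a_{i-1}+a_{i+1}$, which is independent of $a_i$. So $[v]$ is tileable. The right end of unit $i$ is a private junction of this cell.

The functions $v$ admitted by the chain layout are closed under mixtures. We need two families.

*(i) Rotations.* For $0<z<2$ take $a'=a+z \bmod 2$. The gap is $z$ with probability $z/2$ and is $2+z$ otherwise. Mixing over $z$ shows that, for any integrable $\beta\ge0$ supported in $(0,2)$, we may take $v(g)=g\beta(g)+(4-g)\beta(g-2)$.

*(ii) Symmetric unimodal gaps.* Fix $0<\ell\le2$ and let $V$ be uniform on $(0,1)$. With probability $p=2(2-\ell)/(4-\ell)$, let $a,a'$ be $2V$ and $(2-\ell)V$ in random order. Otherwise let them be $2-\ell V$ and $2-\ell(1-V)$. In both cases $a'-a$ is uniform on $(-\ell,\ell)$. Each marginal is
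$$\tfrac p2\,U(0,2)+\tfrac p2\,U(0,2-\ell)+(1-p)\,U(2-\ell,2)=U(0,2).$$
Mixing over $\ell$ shows that we may take $v(g)=\phi(|g-2|)$ for any bounded non-increasing $\phi\ge0$ on $(0,2)$.

#### C.3 Decomposing the exponential density

**Lemma 2.** *Let $\gamma=e^{-1}-e^{-3}$ and $\alpha=\gamma(\cosh1-1)\approx0.173$. On $(0,4)$ we can write*
$$e^{-g}=\alpha(2-g)_+^2+v_1(g)+v_2(g),$$
*where $v_1,v_2\ge0$, the measure $[v_1]$ has a pair layout, and $[v_2]$ has a chain layout.*

*Proof.* On $[0,1]$ define $\psi(\eta)=\alpha\eta-\gamma(\cosh\eta-1)/\eta$, with $\psi(0)=0$. Its power series shows that $\psi$ is concave. Also $\psi(1)=0$ and $\psi'(0)=\alpha-\gamma/2<0.014$. Hence $0\le\psi\le0.014$ and $\psi'\le0.014$.

Let $\beta(z)=\psi(1-z)$ on $[0,1]$ and $\beta=0$ elsewhere. On $[0,2]$ put $\phi(z)=e^{-2-z}-(2-z)\beta(z)$. This function is continuous and equals $e^{-2-z}$ for $z\ge1$. On $(0,1)$,
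$$\phi'(z)=-e^{-2-z}+\psi(1-z)+(2-z)\psi'(1-z)\le-e^{-3}+0.042<0 .$$
So $\phi$ is positive and decreasing. By (i) and (ii), the function
$$v_2(g)=\phi(|g-2|)+g\beta(g)+(4-g)\beta(g-2),\qquad 0<g<4,$$
admits a chain layout. It equals $e^{-g}$ on $[2,4)$.

The remainder $v_1$ is therefore supported in $(0,2)$. With $s=2-g$, it is
$$v_1(g)=2e^{-2}\sinh s-\alpha s^2+g\big(\beta(s)-\beta(g)\big).$$
Using $\sinh s\ge s+s^3/6$ and minimizing a quadratic gives
$$2e^{-2}\sinh s-\alpha s^2\ge s\big(2e^{-2}-\tfrac34e^2\alpha^2\big)\ge s/10 .$$
The subtracted term $g\beta(g)$ is at most $0.014$ and vanishes unless $s>1$. Thus $v_1\ge0$. Finally, for $0\le\eta<1$,
$$v_1(1-\eta)+v_1(1+\eta)=2\gamma\cosh\eta-2\alpha(1+\eta^2)+2\eta\psi(\eta)=2(\gamma-\alpha).$$
This is a positive constant, so $[v_1]$ has a pair layout. ∎

#### C.4 Long gaps

Let $\kappa=(1-e^{-4})^{-1}$, and on $(0,\infty)$ put
$$u(g)=e^{-g}-\kappa\alpha(2-g)_+^2 .$$
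Since $e^g(2-g)_+^2\le4$ and $4\kappa\alpha<1$, we have $u>0$. Define
$$\nu=[u]+\kappa\alpha\rho .$$
By Lemma 1 and (3), $\nu$ is a probability measure with $\sigma_\nu(dt)=2e^{-t}dt$. It remains to tile with it.

For $0<g<4$, Lemma 2 gives
$$\sum_{j\ge0}u(g+4j)=\kappa\,(v_1+v_2)(g).$$
Start from the layouts for $[\kappa v_1]$ and $[\kappa v_2]$. For each cell, with gap $g$, independently draw an integer $J\ge0$ with $\mathbb P(J=j)$ proportional to $u(g+4j)$. At the private junction of that cell, insert $J$ independent pairs drawn from $\rho/|\rho|$. This increases its gap by $4J$ and changes no other cell's type. The enlarged units still form stationary sequences.

Weight the two layouts by their original masses. The original cells now have total type measure $[u]$. The inserted pairs have total mass
$$\int\lfloor g/4\rfloor\,u(g)\,dg=\kappa e^{-4}.$$
In particular, the enlarged units have finite mean length. Each pair has two cells, so the inserted cells have type measure $2\kappa e^{-4}\rho/|\rho|=\frac34\kappa e^{-4}\rho$.

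Hence $[u]+\frac34\kappa e^{-4}\rho$ is tileable. Since $\frac34e^{-4}<\alpha$, adding a positive multiple of the tileable measure $\rho$ gives $\nu$. This proves parts 1 and 2.

For part 3, the translates of a cell with gap $g$ that meet $[0,L]$ have Lebesgue measure $L+2+\min(g,L)$. The expected number of cells meeting $[0,L]$ is therefore
$$1+\frac L2+\frac12\int\min(g,L)\,d\nu .$$
This is less than $1+L$ because $\nu\{g<L\}>0$. It is at most $1.52+L/2$ because Lemma 1 gives $\int g\,d\nu=1+\frac2{15}\kappa\alpha<1.03$. ∎

### D Proof for Theorem 2 (Dimension-Free Bound)

#### D.1 Splitting cancels merging

**Lemma 3.** *Let $\mathcal P$ and $\mathcal Q$ be random finite partitions of $X$ into boxes, with $\mathcal Q$ refining $\mathcal P$. Suppose $\mathcal Q$ has intensity $\mu$ and $\mathcal P$ has intensity $h\mu$, where $h>0$. Let $m\ge2$ be a measurable integer-valued function on boxes such that*
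$$\frac{h(C)}{m(C)}+\frac1{m(B)}\le1\qquad\text{whenever }C\subseteq B.\tag{4}$$
*Then there is a Laplace partition with $\mathbb EN\le\int mh\,d\mu$.*

*Proof.* Write $\mathcal Q|_B$ for the subdivision of $B\in\mathcal P$ induced by $\mathcal Q$. The finite measure $\mathbb E\sum_{B\in\mathcal P}\delta_{(B,\mathcal Q|_B)}$ has first marginal $h\mu$. Disintegrate it as $h(B)\mu(dB)F(B,dT)$. For $\mu$-almost every box $B$, the kernel $F(B,\cdot)$ is a law on subdivisions of $B$.

Given $(\mathcal P,\mathcal Q)$, treat the cells $C\in\mathcal Q|_B$ independently. With probability
$$p(C,B)=\frac{h(C)/m(C)}{1-1/m(B)},$$
which is at most $1$ by (4), replace $C$ by a subdivision drawn from $F(C,\cdot)$. Then colour the pieces within each $B$ independently and uniformly with $m(B)$ colours, and merge equal colours within $B$. There are at most $\sum_{B\in\mathcal P}m(B)$ cells, which gives the bound on $\mathbb EN$.

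Fix $x,y\in X$. Put $\chi(C)=\mathbf 1\{x,y\in C\}$ and
$$\Delta(C)=\chi(C)-\int\sum_{C'\in T}\chi(C')\,F(C,dT).$$
Two different pieces in $B$ are merged with probability $1/m(B)$. So, given $(\mathcal P,\mathcal Q)$, the probability that $x$ and $y$ end in the same cell is
$$\sum_{B\in\mathcal P}\bigg[\frac{\chi(B)}{m(B)}+\Big(1-\frac1{m(B)}\Big)\sum_{C\in\mathcal Q|_B}\big(\chi(C)-p(C,B)\Delta(C)\big)\bigg].$$
This rearranges to
$$\sum_{C\in\mathcal Q}\chi(C)+\sum_{B\in\mathcal P}\frac{\chi(B)-\sum_{C\in\mathcal Q|_B}\chi(C)}{m(B)}-\sum_{C\in\mathcal Q}\frac{h(C)\Delta(C)}{m(C)} .$$
The first sum has expectation $k(x,y)$. The second has expectation $\int h\Delta/m\,d\mu$, by the definition of $F$. The third has the same expectation, because $\mathcal Q$ has intensity $\mu$. These two expectations are finite and cancel. ∎

#### D.2 Thinned grids

Work first on one axis $[0,L]$. Number the points of a unit-rate Poisson process from left to right. Keep those whose index lies in a uniformly chosen residue class modulo $r$.

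Consider all intervals $I$ whose endpoints are Poisson points or ends of $[0,L]$. Let $\ell$ be the length of $I$, and let $b\in\{0,1,2\}$ be the number of its endpoints in $\{0,L\}$. By the Mecke formula, those with exactly $j$ Poisson points in their interior have intensity $(\ell^j/j!)\,\mu(dI)$. Such an interval is a cell of the thinned partition with probability

- $\mathbf 1\{j=r-1\}/r$ if $b=0$;
- $\mathbf 1\{j\le r-1\}/r$ if $b=1$;
- $(1-j/r)_+$ if $b=2$.

Summing over $j$, the thinned cells have intensity $h_r\mu$, where $h_1=1$ and

| | $b=0$ | $b=1$ | $b=2$ |
|---|---|---|---|
| $h_2$ | $\ell/2$ | $(1+\ell)/2$ | $1+\ell/2$ |
| $h_3-h_2$ | $(\ell^2-3\ell)/6$ | $(\ell^2-\ell-1)/6$ | $(\ell^2+\ell)/6$ |

In particular, $h_2(I)=w(I)$. Taking products over the axes, the fine grid of Section 3.4 has intensity $\mu$ and the coarse grid has intensity $w(B)\mu(dB)$.

For $r=2$, the same calculation shows that a coarse interval contains one uniform fine cut with probability $\ell/(\ell+b)$, and none otherwise. So $F$ is exactly the splitting rule in Step 2.

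#### D.3 The factor three

Take $h=w$ and $m=\lceil w\rceil+1$. If $C\subseteq B$, then $m(C)\le m(B)$, so the left side of (4) is at most $(w(C)+1)/m(C)\le1$. Lemma 3, together with (2) applied to the RBP, gives
$$\mathbb EN\le\int\big(w(B)+2\big)\,w(B)\,\mu(dB)=3M(X).$$

#### D.4 The factor $1+o(1)$

We make the coarse grid slightly coarser. Independently on each axis, use $r=3$ with probability $\varepsilon$ and $r=2$ otherwise. On one axis the density is then $h=h_2+\varepsilon(h_3-h_2)$.

Counting the thinned cells, and summing their $w$-masses, gives
$$\int h_r\,d\mu=1+\frac Lr,\qquad\int h_rh_2\,d\mu=1+\frac L2 .$$
The second identity says that $h_3-h_2$ is orthogonal to $h_2$ in $L^2(\mu)$. From the table,
$$36\int(h_3-h_2)^2d\mu\le L\int_0^\infty(\ell^2-3\ell)^2e^{-\ell}d\ell+2\int_0^L(\ell^2-\ell-1)^2e^{-\ell}d\ell+L^2(1+L)^2e^{-L}.$$
The first term equals $6L$. The second is at most $10L$, since $|\ell^2-\ell-1|\le\max(5/4,\ell^2)$ and $\ell^4e^{-\ell}<5$. The third is at most $3L$, since $L(1+L)^2e^{-L}\le e^{-1}+8e^{-2}+27e^{-3}<3$. Hence $\int(h_3-h_2)^2d\mu\le L$. With $\theta=L/(2+L)$, we obtain
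$$\int h^2d\mu\le\Big(1+\frac L2\Big)(1+2\varepsilon^2\theta),\qquad\int h\,d\mu=\Big(1+\frac L2\Big)\Big(1-\frac{\varepsilon\theta}3\Big).$$
In $D$ dimensions the densities multiply, so
$$\int h^2d\mu\le M(X)\,e^{2\varepsilon^2\Theta},\qquad\int h\,d\mu\le M(X)\,e^{-\varepsilon\Theta/3}.$$

For an integer $n\ge2$, take $m=\max\{n,\lceil nh/(n-1)\rceil\}$. Then $h/m\le1-1/n$ and $1/m\le1/n$, so (4) holds. Also $m\le n+nh/(n-1)$. Lemma 3 gives
$$\frac{\mathbb EN}{M(X)}\le\frac n{n-1}\,e^{2\varepsilon^2\Theta}+n\,e^{-\varepsilon\Theta/3}.$$
Choose $n=\lceil\Theta\rceil$ and $\varepsilon=6\log\Theta/\Theta$, which is less than $1$ for $\Theta\ge20$. The right side is at most
$$\frac{\Theta}{\Theta-1}\exp\Big(\frac{72\log^2\Theta}{\Theta}\Big)+\frac{\Theta+1}{\Theta^2}=1+O\Big(\frac{\log^2\Theta}{\Theta}\Big).\qquad∎$$

### E Proof for Theorem 3 (The Minimum)

The inequalities follow from Proposition 2 and Theorem 2.

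For cubes, $\Theta=DL/(2+L)$. Consider a sequence with $M(X)\to\infty$. Every subsequence has a further subsequence on which $\Theta$ either tends to infinity or stays bounded. It suffices to show that $N_{\rm part}/M\to1$ in each case.

If $\Theta\to\infty$, this is Theorem 2. If $\Theta$ is bounded, then $\log M\le DL/2=\Theta(2+L)/2$ forces $L\to\infty$. Consequently $D=\Theta(2+L)/L$ is bounded, and Theorem 1 gives
$$\frac{N_{\rm part}(X)}{M(X)}\le\Big(1+\frac{0.52}{1+L/2}\Big)^D\to1.\qquad∎$$
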